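# The Exact Cost of Measurement Noise in Identifying Switched Autoregressive Systems from Large Data Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a switched autoregressive system with $n$ subsystems, a known input, unknown switching, and Gaussian measurement noise of standard deviation $\sigma$. The bias-corrected Veronese method identifies it from $N$ samples with an error of order $\sigma^{2n}/\sqrt N$. We ask which power of $\sigma$ is unavoidable for a given system. We prove that the best asymptotic error, near randomly switched operation, has order $\sigma^{d}/\sqrt N$. Here $d-n$ is the least output degree of instruments that identify the parameters of the hybrid decoupling polynomial to first order. The lower bound holds for all estimators, and a linear-time algorithm attains it without knowing $d$. We compute $d$ for generic systems of every order. With at least four subsystems and three regressors, $d=n$, so the noise factor in the asymptotic sample size falls from $\sigma^{4n}$ to $\sigma^{2n}$. The generic exponents remain the same when the noise variance is unknown.

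## 1 Introduction

Switched linear models describe processes that move among a few regimes. In most applications the active regime is not recorded, and this makes identification difficult [1]. The algebraic approach of Vidal, Soatto, Ma and Sastry [2] eliminates the switching by multiplying the $n$ subsystem equations. The product, called the hybrid decoupling polynomial, has degree $n$ and vanishes on every noiseless trajectory. Noisy data have been treated by several optimization methods [3–5], and finite-sample error bounds are known when the switching is measured [6].

Hojjatinia, Lagoa and Dabbene [7] addressed very long records with strong noise. They replace the $N$ decoupling constraints by their mean square and remove the bias caused by the noise. This leaves a singular vector problem of fixed size. The construction is related to adjusted least squares fitting of hypersurfaces [8].

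Squaring doubles the degree, and estimating a moment of order $2n$ takes about $\sigma^{4n}$ samples. In this paper we ask whether the doubling is necessary. More precisely, for a given system, what does noise cost a method that has no model of the switching?

The answer is an integer $d$ between $n$ and $2n$, for which we prove matching upper and lower bounds (Theorems 1 and 2). For generic systems with $s$ regressors it has the following values (Theorem 3).

| | $n=2,3$ | $n\ge4$ |
|---|---|---|
| $s=1$ | $2n-1$ | $2n-1$ |
| $s=2$ | $n+1$ | $n+1$ |
| $s\ge3$ | $n+1$ | $n$ |

The estimator of [7] has exponent $2n$ at every system. It is therefore never optimal at a generic system, although it is optimal at some special ones.

The closest statistical results are those of Balanov, Bendory and Edidin [9, 10] on latent variable models with independent observations and a finite-dimensional parameter. They show that accuracy in strong noise is governed by the first order of moments that detects every parameter direction. Our invisible directions are an analogue of theirs. Here, however, the data form one dependent trajectory, and the whole switching law is an unknown that can absorb a change in the moments.

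We also use several established ideas. These are moment matching by polynomial interpolation [11], restrictions valid for every latent distribution [12], instrumental variables [13], and Le Cam's one-step correction. To our knowledge, neither the exponent of an individual switched system nor its generic value has been determined before.

### 1.1 Paper Organization

Section 2 reviews the corrected Veronese method. Section 3 defines the exponent and gives an algorithm that attains it. Section 4 contains the lower bound and the generic values. Section 5 treats unknown variance, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the Appendix.

### 1.2 Notation

Let $q$ be a polynomial in finitely many outputs $x_j$ and inputs $u_j$. Its *output degree* $|q|$ is its total degree in the outputs alone, and $q_k$ is its shift by $k$ steps. We write $\operatorname{avg}q=N^{-1}\sum_k q_k$, summing over those $k\in\{1,\dots,N\}$ for which all outputs involved have indices in $\{1,\dots,N\}$.

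Unless marked otherwise, $\nabla$ and the Laplacian $\Delta$ act on the outputs. Norms of tensors are Euclidean, and $g[z_0,\dots,z_n]$ is a divided difference. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Constants $C$ never depend on $N$ or $\sigma$. The symbol $O_P$ refers to $N\to\infty$ with $\sigma$ fixed.

## 2 The Corrected Veronese Method: A Review

Let $n\ge2$, $n_a\ge0$, $n_b\ge1$ and $s=n_a+n_b$. A switched autoregressive (SAR) system with measurement noise is

$$x_k=\theta_{\delta_k}^\top\varphi_k,\qquad y_k=x_k+\sigma\eta_k,\qquad \varphi_k=[x_{k-1},\dots,x_{k-n_a},u_{k-1},\dots,u_{k-n_b}]^\top, \tag{1}$$

where $\delta_k\in\{1,\dots,n\}$ is the active mode and $\theta=(\theta_1,\dots,\theta_n)$. In state form, $\varphi_{k+1}=A_{\delta_k}\varphi_k+Bu_k$. Put

$$\ell_i(\varphi)=\theta_i^\top\varphi,\qquad f_i=\prod_{j\ne i}(\ell_i-\ell_j),\qquad b_i=\theta_i^\top B .$$

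Thus $b_i$ is the coefficient of $u_{k-1}$ in mode $i$. The decoupling polynomial is

$$p(z,\varphi;\theta)=\prod_{i=1}^n\big(z-\ell_i(\varphi)\big)=c^\top\nu(z,\varphi),$$

where the Veronese map $\nu$ lists the monomials of degree $n$. We write $p_k(\vartheta)=p(x_k,\varphi_k;\vartheta)$. Since $p_k(\theta)=0$ for any switching, $c$ is in the kernel of $\mathcal M_N=\operatorname{avg}\nu\nu^\top$.

For Gaussian noise, the bias correction of [7] is the operator $\mathsf H_\alpha=e^{-\alpha\Delta/2}$ on polynomials. It satisfies

$$\mathrm E\big[(\mathsf H_\alpha P)(y)\mid x,u\big]=(\mathsf H_{\alpha-\sigma^2}P)(x). \tag{2}$$

Let $\widehat{\mathcal M}_N(\alpha)=\operatorname{avg}\mathsf H_\alpha(\nu\nu^\top)(y)$. The estimate $\hat c$ of [7] is a unit singular vector for the least singular value of $\widehat{\mathcal M}_N(\sigma^2)$.

The subsystems are recovered by differentiation [2]. With $\hat p=\hat c^\top\nu$, let $z_1<\dots<z_n$ be the roots of $\hat p(\cdot,B)$ and set

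$$\tilde\theta_i=-\nabla_\varphi\hat p(z_i,B)\,/\,\partial_z\hat p(z_i,B). \tag{3}$$

If $b_1<\dots<b_n$, this map is smooth near $\pm c/\|c\|$, where it returns $\theta$.

## 3 SAR Identification in Strong Measurement Noise

We study the problem around a nominal parameter $\theta^\circ$ and a nominal switching process $\delta^\circ$.

**Assumption 1.**

a. The nominal system is uniformly exponentially stable: $\|A_{i_k}\cdots A_{i_1}\|\le C\rho^k$ with $\rho<1$.

b. We have $b_1<\dots<b_n$, and at least one pair $(A_i,B)$ is reachable.

c. The inputs $(u_k)_{k\in\mathbb Z}$ are known, independent, identically distributed and bounded, and they have a density.

d. The $\eta_k$ are independent standard normal variables, independent of input and switching, and $\sigma\ge1$.

e. The $\delta_k^\circ$ are independent of each other and of the input, with $\mathrm P(\delta^\circ_k=i)=w_i>0$.

Condition (a) holds uniformly near $\theta^\circ$, and $x$ always denotes the bounded solution of (1). Condition (b) is generic up to the labelling of the modes. Condition (e) describes only the centre of the class of experiments, which we define next.

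### 3.1 Problem Statement and Preliminary Results

Let $\mathcal N_r$ be the class of experiments in which $\|\theta-\theta^\circ\|\le r$ and $\delta$ is obtained by changing at most $rN$ entries of $\delta^\circ$. The changes may follow any randomized rule depending on $u$ and $\delta^\circ$. A method meant for arbitrary switching must work at least on this class.

**Problem 1.** Given $u$ and $y_1,\dots,y_N$, determine how the best asymptotic error for $\theta$ over $\mathcal N_r$ grows with $\sigma$, for small $r$.

We take $\sigma$ as known until Section 5. First we record the exponent of the existing method.

**Proposition 1.** *There is $\gamma>0$ such that, in the nominal experiment and for every $\sigma\ge1$,*

$$\liminf_{N\to\infty}\mathrm P\Big(\min_\pm\big\|\hat c\pm c/\|c\|\big\|\ge\gamma\sigma^{2n}/\sqrt N\Big)\ge\gamma .$$

**Proof:** See Appendix A.3.

The equation $\mathcal M_Nc=0$ states that $\operatorname{avg}(qp)=0$ for each entry $q$ of $\nu$. Any other polynomial $q$ is also a valid instrument. Only its output degree amplifies the noise, because the input is known. To describe what instruments of low output degree can detect, let $\psi_k=-\nabla_\theta p_k(\theta)$. For a direction $v=(v_1,\dots,v_n)\in\mathbb R^{ns}$,

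$$v^\top\psi_k=(v_{\delta_k}^\top\varphi_k)\,f_{\delta_k}(\varphi_k).$$

**Definition 1.** A direction $v$ is *$j$-invisible* if, in the nominal experiment,

$$\mathrm E[q\,v^\top\psi_0\mid u]=0\quad\text{a.s.}$$

for every monomial $q$ of degree at most $j$ in the past, present and future outputs. Let $m$ be the least $j\ge0$ for which only $v=0$ is $j$-invisible. The *noise exponent* is $d=n+m$.

For $W\ge s$, let $\mathcal Q_W$ be the set of monomials in $x_j,u_j$, $|j|\le W$, with output degree at most $n$ and input degree at most $2n$.

**Lemma 1.** *In the nominal experiment:*

a. *the kernel of $\mathrm E[\nu\nu^\top]$ is spanned by $c$;*

b. *$m\le n$;*

c. *there is $W_0$ such that, for $W\ge W_0$, the matrix $J$ with rows $\mathrm E[q\psi_0^\top]$, $q\in\mathcal Q_W$, $|q|\le m$, has full column rank.*

**Proof:** See Appendix A.1.

### 3.2 SAR Identification Algorithm

**Algorithm 1.** Let $n_a,n_b,n,\sigma$ and $W$ be given.

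*Step 1.* Compute $\hat c$, and then $\tilde\theta$ from (3).

*Step 2.* For each $q\in\mathcal Q_W$, form the following polynomial in $\vartheta$:

$$\widehat\Phi_q(\vartheta)=\sigma^{-|q|}\operatorname{avg}\mathsf H_{\sigma^2}\big(q\,p_0(\vartheta)\big)(y).$$

*Step 3.* Return $\hat\theta=\tilde\theta-D\widehat\Phi(\tilde\theta)^{+}\,\widehat\Phi(\tilde\theta)$, where $D$ is the Jacobian and $+$ the pseudoinverse.

If a step is undefined, any value may be returned. The algorithm makes one pass over the data, and its matrices have sizes independent of $N$. It uses neither $w$ nor $m$: the weights $\sigma^{-|q|}$ favour the least noisy equations that determine each direction.

**Theorem 1.** *Let Assumption 1 hold and fix $W\ge W_0$. There are $r_0>0$ and $C$ such that, for all $\sigma\ge1$ and $\kappa>0$,*

$$\limsup_{N\to\infty}\ \sup_{\mathcal N_{r_0}}\mathrm P\big(\|\hat\theta-\theta\|>\kappa\,\sigma^d/\sqrt N\big)\le C/\kappa^2 .$$

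**Proof:** See Appendix A.2.

## 4 The Optimal Noise Exponent

### 4.1 A Lower Bound for All Estimators

**Theorem 2.** *Let Assumption 1 hold. There are $\kappa>0$ and $\sigma_0$ such that, for all $\sigma\ge\sigma_0$, all $0<r\le r_0$ and every sequence of estimators $\check\theta_N$,*

$$\liminf_{N\to\infty}\ \sup_{\mathcal N_r}\mathrm P\big(\|\check\theta_N-\theta\|\ge\kappa\,\sigma^d/\sqrt N\big)\ge\tfrac13 .$$

*With $n$ in place of $d$, the same holds for every nominal switching process independent of the input, including every deterministic sequence.*

**Proof:** See Appendix A.4.

Thus, under Assumption 1, no statistic improves on multiples of the decoupling polynomial by more than a constant factor.

The proof moves $\theta$ in an invisible direction and compensates with a small state-dependent change of the mode probabilities. The remaining effect is an interpolation error of order $n$. Invisibility removes $m$ further orders. The main work is to bound the resulting information linearly in the length of the record.

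### 4.2 The Exponent of a Generic System

**Theorem 3.** *Let Assumption 1 hold and fix $w$. For generic $\theta^\circ$ one may take $W_0=s$, and*

$$d=\begin{cases}2n-1,& s=1,\\ n,& s\ge3\text{ and }n\ge4,\\ n+1,&\text{otherwise.}\end{cases}$$

**Proof:** See Appendix A.5.

In the second case, instruments built from the last $s$ inputs alone suffice. This case extends to Markov switching.

**Corollary 1.** *Let $s\ge3$, $n\ge4$, and let $\theta^\circ$ be generic. Replace Assumption 1.e by a stationary Markov chain, independent of the input, with a generic positive transition matrix. Then Theorems 1 and 2 hold with $d=n$.*

**Proof:** The lower bound is the last statement of Theorem 2. The proof of Theorem 1 uses only ergodicity, Lemma 1.a and the rank of $J$, here formed with $|q|=0$. The proof of Lemma 1.a applies to any positive transition matrix.

The entries of $J$ are combinations of stationary moments, mode by mode, of the state augmented with finitely many inputs. These moments solve linear equations that are nonsingular by stability. Hence $J$ is rational in the transition matrix. By Theorem 3 it has full rank when all transition probabilities equal $1/n$, so it has full rank generically. ∎

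## 5 Estimating an Unknown Noise Variance

When $\sigma$ is unknown, [7] suggests taking the smallest variance at which the corrected matrix becomes nearly singular. Rules of this kind are known to be consistent for Gaussian mixtures [14] and for hypersurface fitting (Shklyar's theorem, reported in [8]). We use one as a starting point.

**Algorithm 2.** Let $n_a,n_b,n$ and $W\ge s$ be given.

*Step 1.* Let $\tilde\alpha$ be the least nonnegative root of $\det\widehat{\mathcal M}_N(\alpha)$. Apply (3) to a null vector of $\widehat{\mathcal M}_N(\tilde\alpha)$ to obtain $\tilde\theta$.

*Step 2.* Form $\widehat\Phi_q(\vartheta,\alpha)=\tilde\alpha^{-|q|/2}\operatorname{avg}\mathsf H_\alpha(q\,p_0(\vartheta))(y)$ for $q\in\mathcal Q_W$.

*Step 3.* Perform Step 3 of Algorithm 1 in the variables $(\vartheta,\alpha)$, starting from $(\tilde\theta,\tilde\alpha)$.

**Theorem 4.** *Under Assumption 1 and for generic $\theta^\circ$, the bound of Theorem 1 holds for the estimate of $(\theta,\sigma^2)$ given by Algorithm 2, with $d$ as in Theorem 3.*

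**Proof:** See Appendix A.6.

Theorem 2 still applies, so these exponents are again optimal for $\theta$.

## 6 Examples

In both examples $n_a=n_b=1$. We write $\varphi_0=(X,U)$ and $\ell_i=a_iX+b_iU$.

**Example 1.** The simulations in [7] use two modes with $(a_i,b_i)$ equal to $(0.3,1)$ and $(-0.5,-1)$. We show that $d=3$ for every two-mode system with $a_1\ne a_2$.

Appendix A.5 gives $m\ge1$ whenever $n=2$. Let $v$ be 1-invisible, and write $\ell_1-\ell_2=\alpha X+\beta U$, where $\alpha\beta\ne0$. The instrument $x_0-\ell_2$ gives

$$\mathrm E\big[(\alpha X+\beta U)^2(v_{11}X+v_{12}U)\mid u\big]=0 .$$

This is a cubic in $U$ whose coefficients depend only on earlier inputs, so all its coefficients vanish. The leading one gives $v_{12}=0$. The linear one is then $2\alpha\beta v_{11}\mathrm E[X^2\mid u]$, so $v_{11}=0$. By symmetry $v_2=0$.

Hence the optimal asymptotic sample size for this system grows as $\sigma^6$, against $\sigma^8$ for $\hat c$.

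**Example 2.** Let all $a_i$ be equal and let $\sum_i w_ib_i=0$, so that $\mathrm E[X\mid u]=0$. Define $v$ by $w_iv_i^\top\varphi_0=X\prod_{j\ne i}(b_i-b_j)^{-2}$. Then

$$\mathrm E[x_0^j\,v^\top\psi_0\mid u,\delta_{<0}]=XU^{2n-2}\sum_i\ell_i^j/f_i .$$

The sum is $0$ for $j\le n-2$ and $1$ for $j=n-1$.

If $|q|\le n-1$, then $\mathrm E[q\mid u,\delta_{\le0}]$ is a polynomial of degree at most $n-1$ in $x_0,x_{-1},\dots$. Its coefficient of $x_0^{n-1}$ therefore depends only on $u$. It follows that $v$ is $(n-1)$-invisible and $d=2n$. For these systems the squaring in [7] cannot be avoided.

## 7 Concluding Remarks

We have determined the optimal power of the noise level for each SAR system satisfying Assumption 1. Unknown switching forces an exponent of at least $n$. For generic systems with more than one regressor it forces at most $n+1$, and one correction of the Veronese estimate reaches the optimum.

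The results take $N\to\infty$ before $\sigma$ grows. They describe the data needed for high accuracy and do not shorten the record needed by the initial estimate. We have not optimized the constants or run simulations. For dependent nominal switching, the exact exponent is established only in the setting of Corollary 1.

## Appendix

### A.1 Proof of Lemma 1

With positive probability, $\delta_{-1},\dots,\delta_{-s+1}$ all equal a reachable mode. On this event $\varphi_0$ is an invertible linear image of $(u_{-1},\dots,u_{-s})$ plus an independent vector, so it has a density. Hence no nonzero polynomial vanishes almost surely at $\varphi_0$, even given $\delta_0$.

(a) Suppose a form $P$ of degree $n$ vanishes almost surely at $(x_0,\varphi_0)$. Then $P(\ell_i(\varphi),\varphi)\equiv0$ for each $i$. The $n$ distinct factors $z-\ell_i$ divide $P$, so $P$ is a multiple of $p$.

(b) The quantity $v^\top\psi_0$ is itself a polynomial of output degree at most $n$. If $v$ is $n$-invisible, then $\mathrm E(v^\top\psi_0)^2=0$. Hence $(v_i^\top\varphi)f_i\equiv0$ for all $i$, and $v=0$.

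(c) The kernels of $J$ decrease with $W$, so they stabilize. Let $v$ lie in all of them, and let $q$ be an output monomial with $|q|\le m$. By stability, $\mathrm E[q\,v^\top\psi_0\mid u]$ is a uniform limit of input polynomials of degree at most $2n$. It is orthogonal to all such polynomials, so it vanishes. Thus $v$ is $m$-invisible, and $v=0$. ∎

### A.2 Proof of Theorem 1

On $\mathcal N_r$, stability gives

$$|x_k-x_k^\circ|\le Cr+C\sum_{j\le k}\rho^{k-j}\mathbf 1\{\delta_j\ne\delta^\circ_j\}.$$

The average of any fixed polynomial in $(\theta,x,u)$ therefore differs by at most $Cr$ from its nominal value. The nominal value converges to its expectation by the ergodic theorem.

By Lemma 1 there are $r_0\in(0,1]$ and $\gamma>0$ such that the following hold with probability tending to one, uniformly on $\mathcal N_{r_0}$:

- the second smallest eigenvalue of $\mathcal M_N$ is at least $\gamma$;
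- the matrix with rows $\operatorname{avg}q\psi^\top$, $|q|\le m$, has least singular value at least $\gamma$.

Fix a polynomial $P$. Given $(x,u)$, the terms $(\mathsf H_{\sigma^2}P_k)(y)-P_k(x)$ are centred and have variance at most $C\sigma^{2|P|}$. They are independent when their windows are disjoint. Hence

$$\mathrm E\big|\operatorname{avg}(\mathsf H_{\sigma^2}P)(y)-\operatorname{avg}P(x)\big|^2\le C\sigma^{2|P|}/N. \tag{4}$$

By (4), the eigenvalue gap and the smoothness of (3), we get $e:=\|\tilde\theta-\theta\|=O_P(N^{-1/2})$ uniformly.

Let $\Phi_q(\vartheta)=\sigma^{-|q|}\operatorname{avg}q\,p_0(\vartheta)$. Its coefficients are bounded, $\Phi(\theta)=0$, and $D\Phi(\theta)$ has least singular value at least $\gamma\sigma^{-m}$. Let $\xi$ be the norm of the coefficient vector of $\widehat\Phi-\Phi$. By (4), $\mathrm E\xi^2\le C\sigma^{2n}/N$.

With probability tending to one, $D\widehat\Phi(\tilde\theta)$ has least singular value at least $\gamma\sigma^{-m}/2$. Then

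$$\hat\theta-\theta=-D\widehat\Phi(\tilde\theta)^+\big[\widehat\Phi(\tilde\theta)+D\widehat\Phi(\tilde\theta)(\theta-\tilde\theta)\big].$$

The bracket equals $\widehat\Phi(\theta)+O(e^2)$. So $\|\hat\theta-\theta\|\le C\sigma^m\xi+O_P(N^{-1})$, and Chebyshev's inequality finishes the proof. ∎

### A.3 Proof of Proposition 1

Let $\bar c=c/\|c\|$, and choose the sign of $\hat c$ so that $\hat c-\bar c=O_P(N^{-1/2})$. Since $\prod_i(z-b_i)\ne z^n$, some monomial $x_k^{n-j}u_{k-1}^j$ with $j\ge1$ occurs in $p_k$. So there is $a\perp c$ with $a^\top\nu=x_k^n-\lambda x_k^{n-j}u_{k-1}^j$ for a constant $\lambda$.

The eigenvalue belonging to $\hat c$ is $O_P(N^{-1/2})$. Hence $a^\top\widehat{\mathcal M}_N\hat c=O_P(N^{-1})$, and

$$V:=a^\top\widehat{\mathcal M}_N\bar c=-a^\top\mathcal M_N(\hat c-\bar c)+O_P(N^{-1}).$$

Given $(x,u)$, $V$ is a centred polynomial of degree $2n$ in $\eta$. For $n_a<k\le N$, its coefficient on the monic Hermite polynomial of degree $2n$ in $\eta_k$ is $\sigma^{2n}/(N\|c\|)$. Its variance is thus at least $\sigma^{4n}/(CN)$.

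Gaussian hypercontractivity gives $\mathrm EV^4\le9^{2n}(\mathrm EV^2)^2$, still given $(x,u)$. By the Paley–Zygmund inequality, $|V|\ge\sigma^{2n}/(C\sqrt N)$ with probability at least $1/C$. Since $\|\mathcal M_N\|\le C$, the claim follows. ∎

### A.4 Proof of Theorem 2

Write $\theta$ for $\theta^\circ$. Fix a unit vector $v$ that is $(m-1)$-invisible, or any unit vector if $m=0$. We construct two experiments with parameters $\theta+tv$, where $t\in\{0,t_N\}$ and $t_N=2\kappa\sigma^d/\sqrt N$.

A threshold $\tau>0$ will be chosen at the end. Only constants written $C_\tau$ may depend on it or on $\min_i w_i$.

**Step 1. The compensation.** Call $\varphi$ *separated* if $|\ell_i(\varphi)-\ell_j(\varphi)|\ge\tau$ for all $i\ne j$. For such $\varphi$, let $\pi_1,\dots,\pi_n$ be the Lagrange basis at the nodes $\ell_1,\dots,\ell_n$, and put

$$\omega_i(\varphi)=-\sum_jw_j(v_j^\top\varphi)\,\pi_i'(\ell_j).$$

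Then $\sum_i\omega_i=0$, and $|\omega_i|\le C_\tau$ along all trajectories considered. For a polynomial $g$, the interpolation error is

$$g(z)-\sum_ig(\ell_i)\pi_i(z)=g[\ell_1,\dots,\ell_n,z]\prod_i(z-\ell_i).$$

Differentiating at the nodes gives

$$\sum_jw_j(v_j^\top\varphi)g'(\ell_j)+\sum_i\omega_i\,g(\ell_i)=\sum_jw_j(v_j^\top\varphi)\,f_j\;g[\ell_1,\dots,\ell_n,\ell_j]. \tag{5}$$

**Step 2. The two experiments.** Let $R=\lceil\log^2N\rceil$ and $L=R^2$. Cover $\{1,\dots,N\}$ by $\lceil N/L\rceil$ consecutive segments of length $L$. Set $\delta_k=1$ at the last $R$ times of each segment and for $-R<k\le0$. The other times in the segments are called *free*.

For each segment, define its *restarted trajectory* by running the state equation from the zero state, beginning $R$ steps before the segment. It differs from the true trajectory by at most $C\rho^R$ at each time in the segment.

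Let $\bar\varphi_k$ be the restarted state computed with the unperturbed parameter $\theta$. Put $\chi_k=1$ if $\bar\varphi_k$ is separated and $k$ is not among the first or last $R$ times of its segment. Otherwise put $\chi_k=0$. In experiment $t$, draw the free modes successively with probabilities

$$w_i+t\chi_k\,\omega_i(\bar\varphi_k).$$

Maximal coupling with $\delta^\circ$ changes each free mode with probability at most $C_\tau t$. The expected total number of changes is $o(N)$. We revert to $\delta^\circ$ if more than $rN$ changes occur. This puts both experiments in $\mathcal N_r$ and alters their laws by $o(1)$ in total variation.

Replacing true outputs by restarted outputs costs a further $C\sqrt N\rho^R=o(1)$. We make this replacement. The segments are then independent given $u$.

**Step 3. Reduction to Fisher information.** Until Step 7 we condition on $u$ and consider one segment, numbered $1,\dots,L$. Let $x^t\in\mathbb R^L$ be its restarted output for the parameter $\theta+tv$. Write $x=x^0$ and $\varphi_k=\bar\varphi_k$. Let $Q_t$ be the law of its measurements. Expectations refer to $t=0$, where the free modes are independent.

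The likelihood ratio of modes and measurements together is

$$Z_t=\prod_k\Big(1+t\chi_k\frac{\omega_{\delta_k}(\varphi_k)}{w_{\delta_k}}\Big)\exp\Big(\frac{\langle x^t-x,\eta\rangle}{\sigma}-\frac{\|x^t-x\|^2}{2\sigma^2}\Big).$$

By stability, each entry of $x^t$ has two bounded derivatives in $t$. For $t\le t_N$ and large $N$, the first two derivatives of $\log Z_t$ are therefore at most $C_\tau(L+\sum_k|\eta_k|)$ in absolute value. Since $t_NL\to0$, this gives $\|Z_t''\|_{L^2}\le C_\tau L^2$.

Let $S=\mathrm E[Z_0'\mid y]$ and $I=\mathrm ES^2$. As $dQ_t/dQ_0=\mathrm E[Z_t\mid y]$, Taylor's formula yields

$$\mathrm{KL}(Q_t\|Q_0)\le\mathrm E\big(dQ_t/dQ_0-1\big)^2\le2t^2I+C_\tau t^4L^4. \tag{6}$$

Polynomials are dense in $L^2(Q_0)$, since $Q_0$ is a finite Gaussian mixture. It thus suffices to bound $\mathrm E[SF(y)]$ for polynomials $F$ with $\mathrm EF(y)^2=1$. Put

$$G(x)=\mathrm E_\eta F(x+\sigma\eta),\qquad \Gamma_j(G)=\mathrm E\|\nabla^jG(x)\|^2 .$$

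The Hermite expansion in $\eta$ gives

$$\sum_{j\ge1}\sigma^{2j}\,\Gamma_j(G)/j!\le1. \tag{7}$$

For $-R<k\le L$, let $h_k\in\mathbb R^L$ be the response of the outputs to a unit impulse added to $x_k$, with the modes held fixed. It depends only on the modes after $k$, and $|\langle h_k,h_l\rangle|\le C\rho^{|k-l|}$. We have

$$\frac{d}{dt}x^t\Big|_{t=0}=\sum_k(v_{\delta_k}^\top\varphi_k)h_k .$$

The polynomial $g_k(z)=G(x+(z-x_k)h_k)$ does not depend on $\delta_k$. Define

$$D_k=(v^\top\psi_k)\,g_k[\ell_1(\varphi_k),\dots,\ell_n(\varphi_k),x_k],\qquad D_k'=(v_{\delta_k}^\top\varphi_k)\,g_k'(x_k),$$

and set $\chi_k=0$ for $k\le0$. Now $\mathrm E[SF]$ is the derivative at zero of the mean of $G(x^t)$ in experiment $t$. Where $\chi_k=1$, average its $k$th term over $\delta_k$ and apply (5). This gives

$$\mathrm E[SF]=\sum_k\mathrm E\big[\chi_kD_k+(1-\chi_k)D_k'\big].$$

We compare this with the linear functional $\Lambda(G)=\sum_{R<k\le L-R}\mathrm ED_k$.

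**Step 4. Bounds independent of the segment length.** Expand $g_k$ about $x_k$. Both $D_k$ and $D_k'$ have the form

$$Y_k=\sum_{j\ge1}\frac{a_{kj}}{j!}\big\langle\nabla^jG(x),h_k^{\otimes j}\big\rangle,\qquad|a_{kj}|\le C^j.$$

So does the change in $G(x)$ when $\delta_k$ is resampled. No separation is needed here, because divided differences of powers are polynomials in the nodes.

The Gram matrix of the tensors $h_k^{\otimes j}$ has absolute row sums at most $C^j$. Hence $\sum_k\langle T,h_k^{\otimes j}\rangle^2\le C^j\|T\|^2$ for every tensor $T$. By the Minkowski and Cauchy–Schwarz inequalities, there is a constant $K\ge1$ such that

$$\mathrm E\sum_kY_k^2\le\|G\|_*^2:=\sum_{j\ge1}K^j\,\Gamma_j(G)/j!$$

for every polynomial $G$. The Efron–Stein and Cauchy–Schwarz inequalities now give

$$\operatorname{Var}G(x)\le\|G\|_*^2,\qquad|\Lambda(G)|\le\sqrt L\,\|G\|_*,\qquad|\mathrm E[SF]-\Lambda(G)|\le2\sqrt\zeta\,\|G\|_*, \tag{8}$$

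where $\zeta=\sum_{-R<k\le L}\mathrm E(1-\chi_k)$. Take $\sigma_0^2=2K$. Then (7) gives $\|G\|_*\le1$.

**Step 5. The part of degree at least $d$.** Working down from the top degree, choose a polynomial $P$ of degree less than $d$, with no constant term, such that $\bar G=G-P$ satisfies $\mathrm E\nabla^j\bar G(x)=0$ for $1\le j<d$. Put

$$T_j=\sum_{l\ge j}(2K)^l\,\Gamma_l(\bar G)/l!.$$

By (7), $T_d\le(2K/\sigma^2)^d$. For $1\le j<d$, apply the variance bound in (8) to each entry of $\nabla^j\bar G$:

$$\Gamma_j(\bar G)\le\sum_{i\ge1}\frac{K^i}{i!}\Gamma_{j+i}(\bar G)\le j!\,T_{j+1}.$$

The last step uses $\binom{i+j}{j}\le2^{i+j}$. Hence $T_j\le(1+(2K)^j)T_{j+1}$, and

$$\|\bar G\|_*^2\le T_1\le C\sigma^{-2d},\qquad|\Lambda(\bar G)|\le C\sqrt L\,\sigma^{-d}. \tag{9}$$

**Step 6. The part of degree less than $d$.** If $d=n$, then $\Lambda(P)=0$, since a divided difference at $n+1$ nodes annihilates polynomials of degree less than $n$. Suppose $d>n$.

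We have $\|P\|_*\le C$ and $\|x\|\le C\sqrt L$. Taylor expansion about $x$ shows that the coefficients of $P$ have absolute sum at most $L^C$. It remains to bound $\Lambda$ on a monomial of degree less than $d$.

For such a monomial, $g_k(z)$ has total degree less than $d$ in $z$ and the outputs before $k$. Its coefficients are bounded and depend only on $u$ and the later modes. The divided difference of $z^j$ is a polynomial of degree $j-n$ in the nodes, and the nodes are affine in the outputs. After averaging over the later modes, $\mathrm ED_k$ is therefore a combination of boundedly many terms $\mathrm E[q\,v^\top\psi_k]$ with bounded coefficients. Each $q$ is a monomial in $x_1,\dots,x_k$ with $|q|\le m-1\le n-1$.

Let $R'=\lfloor R/n\rfloor$. Some interval $(a,a+R']\subset(k-R,k]$ contains no time index of $q$. Factor $q=q^-q^+$ into the parts before and after this interval.

The times $a+1,\dots,k$ are free, so their modes have the nominal law. By stability, $\mathrm E[q^+v^\top\psi_k\mid\delta_{\le a}]$ is within $C\rho^{R'}$ of the expectation, given $u$, of the same quantity in the nominal experiment. That expectation is zero by invisibility and stationarity. Since $q^-$ is bounded and determined by $\delta_{\le a}$, we obtain $|\mathrm ED_k|\le C\rho^{R'}$.

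Thus $|\Lambda(P)|\le L^C\rho^{R'}\le1$ for large $N$. Together with (8) and (9), this proves

$$I\le C\,(L\sigma^{-2d}+\zeta+1). \tag{10}$$

**Step 7. Conclusion.** We now average over $u$. At $t=0$, the difference $(\ell_i-\ell_j)(\varphi_k)$ is $(b_i-b_j)u_{k-1}$ plus a term independent of $u_{k-1}$. The input has a density, so the probability that $\varphi_k$ is not separated is at most some $\varepsilon(\tau)$ that tends to zero with $\tau$. The mean of $\zeta$ is then at most $3R+L\varepsilon(\tau)$.

Choose $\tau$ with $\varepsilon(\tau)\le\sigma^{-2d}$. Sum (6) over the segments and use (10). The divergence between the two laws of $(u,y)$ is at most

$$\lceil N/L\rceil\Big(Ct_N^2(L\sigma^{-2d}+R)+C_\tau t_N^4L^4\Big)\le C\kappa^2+o(1).$$

For a small constant $\kappa$, Pinsker's inequality bounds their total variation distance by $1/4+o(1)$. The two parameters are $t_N$ apart. By Le Cam's two-point argument, any estimator errs by at least $t_N/2$ with probability at least $3/8-o(1)$ in one of the experiments.

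For the last statement of the theorem, condition on $\delta^\circ$ and replace $w_i$ at each free time by

$$w_{ki}=(1-r/2)\,\mathbf 1\{\delta_k^\circ=i\}+r/(2n).$$

With probability tending to one, at most $rN$ modes change. Run the proof with $d=n$ and any unit $v$. The nominal law was needed only in the case $d>n$ of Step 6. The constants $C$ and $K$ do not depend on the weights, and all bounds are uniform in $\delta^\circ$. We may therefore average over $\delta^\circ$. ∎

### A.5 Proof of Theorem 3

Let $\mathcal S_e$ be the space of forms of degree $e$ in $\varphi\in\mathbb R^s$. Identify a direction $v$ with the linear forms $\lambda_i=w_iv_i^\top\varphi$, and define

$$\mathcal R_j(\lambda)=\sum_i\lambda_i\ell_i^jf_i\in\mathcal S_{n+j}.$$

Then $\mathrm E[x_0^j\,v^\top\psi_0\mid u,\delta_{<0}]=\mathcal R_j(\lambda)(\varphi_0)$. Let $m'$ be the least $j$ for which $(\mathcal R_0,\dots,\mathcal R_j)$ is injective. By the Vandermonde determinant, $m'\le n-1$.

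**Step 1. Always $m\ge m'$, and generically $m=m'$.** If $|q|\le j$, then $\mathrm E[q\mid u,\delta_{\le0}]$ is a polynomial of degree at most $j$ in $x_0,x_{-1},\dots$, with coefficients depending on $u$. Expanding it in powers of $x_0$ shows that the kernel of $(\mathcal R_0,\dots,\mathcal R_j)$ consists of $j$-invisible directions. So $m\ge m'$.

For $P\in\mathcal S_e$, the expectation $\mathrm E[P(\varphi_0)\mid u_{-1},\dots,u_{-s}]$ is a polynomial of degree at most $e$. Its part of degree $e$ is

$$\mathcal E_eP=\mathrm E_\delta\,P\big(Bu_{-1}+A_{\delta_{-1}}Bu_{-2}+\dots+A_{\delta_{-1}}\cdots A_{\delta_{-s+1}}Bu_{-s}\big).$$

The square matrix of $\mathcal E_e$ is polynomial in $\theta$. When all modes equal one reachable subsystem, it is an invertible change of variables. Hence the maps $\mathcal E_e$, $e\le2n$, are generically invertible.

Suppose $v^\top\psi_0$ is orthogonal to $x_0^j$ times every monomial of degree at most $2n$ in $u_{-1},\dots,u_{-s}$, for all $j\le m'$. The inputs have a density, so $\mathcal E_{n+j}\mathcal R_j(\lambda)=0$ for these $j$. Hence $v=0$. This proves that generically $m=m'$ and $W_0=s$ suffices.

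**Step 2. Lower bounds on $m'$.** For $s=1$, each $\mathcal R_j$ is one scalar equation in $n$ unknowns, so $m'=n-1$. The map $\mathcal R_0$ also has a kernel in the following cases:

- for $s=2$, because $2n>n+1=\dim\mathcal S_n$;
- for $n=2$, by taking $\lambda_1=\lambda_2$;
- for $n=3$, by taking $\lambda=(\ell_2-\ell_3,\ \ell_1-\ell_3,\ 0)$.

It remains to prove generic injectivity of $(\mathcal R_0,\mathcal R_1)$ for $s=2$, and of $\mathcal R_0$ for $s=3$, $n\ge4$. Larger $s$ follows by restricting to every coordinate subspace of dimension two or three. A rank bound holds generically once it holds for one choice of the $\ell_i$, stable or not.

**Step 3. Adding a mode.** Add $\ell_{n+1}=T\mu$, where $\mu\ne0$ is a linear form. Substitute $-\lambda_i/T$ for $\lambda_i$, $i\le n$. Put $\lambda_{n+1}=\lambda'/T^n$ for the map $\mathcal R_0$, and $\lambda_{n+1}=\lambda'/T^{n+1}$ for $(\mathcal R_0,\mathcal R_1)$. As $T\to\infty$, the two maps for $n+1$ modes tend to

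$$\mu\big(\mathcal R_0(\lambda)+\mu^{n-1}\lambda'\big)\qquad\text{and}\qquad\mu\big(\mathcal R_0(\lambda),\ \mathcal R_1(\lambda)+\mu^n\lambda'\big), \tag{11}$$

where $\mathcal R_j$ refers to the first $n$ modes. The generic ranks for $n+1$ modes are at least the ranks of these limits. We use the following fact.

($*$) *If $\mathcal U\subset\mathcal S_e$ is a subspace with $\dim\mathcal U<\dim\mathcal S_{e-1}$, then $\mathcal U\cap\mu^{e-1}\mathcal S_1=0$ for some $\mu\ne0$.*

To prove it, take generic coordinates $X_1>\dots>X_s$. By Galligo's theorem [15, Theorems 15.20 and 15.23], the set of lexicographic leading monomials of $\mathcal U$ is closed under replacing a factor $X_j$ by $X_i$ with $i<j$. If $\mathcal U$ contained a nonzero multiple of $X_s^{e-1}$, this set would contain some $X_jX_s^{e-1}$. It would then contain $X_j$ times every monomial of degree $e-1$. This is impossible, since the set has $\dim\mathcal U$ elements.

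**Step 4. Two variables.** We show by induction that, generically, $(\mathcal R_0,\mathcal R_1)$ is injective and $\operatorname{rank}\mathcal R_0\ge n$. For $n=1$, $\mathcal R_0$ is the identity.

Assume both claims for $n$ modes. The space $\mathcal U=\mathcal R_1(\ker\mathcal R_0)\subset\mathcal S_{n+1}$ has dimension at most $n<\dim\mathcal S_n$. By ($*$), the second map in (11) is injective for some $\mu$.

The image of $\mathcal R_0$ has codimension at most one in $\mathcal S_n$, and the powers $\mu^n$ span $\mathcal S_n$. So the first map in (11) has rank $n+1$ for some $\mu$. Each of the two properties is therefore generic for $n+1$ modes.

**Step 5. Three variables.** Use coordinates $X,Y,Z$, and suppose $\mathcal R_0(\lambda)=0$.

*The case $n=4$.* Take the forms $0,X,Y,Z$. On $Z=0$ the equation reduces to $X^2\lambda_X=Y^2\lambda_Y$, so $\lambda_X$ and $\lambda_Y$ vanish on that plane. By symmetry $\lambda_X=\lambda_Y=\lambda_Z=0$, and then $\lambda_0=0$.

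*The case $n=5$.* Add $\Sigma=X+Y+Z$. Now

$$f_0=XYZ\Sigma,\qquad f_X=-X(X-Y)(X-Z)(Y+Z),\qquad f_\Sigma=\Sigma(X+Y)(Y+Z)(X+Z),$$

and $f_Y,f_Z$ follow by symmetry. On $Z=0$ the equation becomes

$$(X+Y)^2\lambda_\Sigma=(X-Y)(X\lambda_X-Y\lambda_Y).$$

So $\lambda_\Sigma$ vanishes at $(1,1,0)$. By symmetry it also vanishes at $(1,0,1)$ and $(0,1,1)$, and hence $\lambda_\Sigma=0$. The same three restrictions then force

$$\lambda_X=\alpha Y+\beta Z,\qquad\lambda_Y=\alpha X+\gamma Z,\qquad\lambda_Z=\beta X+\gamma Y$$

for some scalars $\alpha,\beta,\gamma$. Since $Yf_X+Xf_Y=-2XYZ(X-Y)^2$, the full equation reads

$$\Sigma\lambda_0=2\alpha(X-Y)^2+2\beta(X-Z)^2+2\gamma(Y-Z)^2 .$$

The three squares are linearly independent on $\Sigma=0$. Thus $\lambda=0$.

*The case $n=6$.* In the preceding configuration, all five $f_i$ vanish at the three coordinate points. Take $\mu=\Sigma$ in the first map of (11). A kernel element has $\lambda'=0$ at these points. So $\lambda'=0$, and then $\lambda=0$.

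*Larger $n$.* For $n\ge6$, the image of $\mathcal R_0$ in $\mathcal S_n$ has dimension $3n<n(n+1)/2=\dim\mathcal S_{n-1}$. By ($*$) and (11), injectivity passes from $n$ to $n+1$. ∎

### A.6 Proof of Theorem 4

As in A.2, all statements hold with probability tending to one, uniformly on $\mathcal N_{r_0}$ for small $r_0$.

**Step 1. The initial estimate.** Let $\mathcal M_N(\alpha)$ be the mean of $\widehat{\mathcal M}_N(\alpha)$ given $(x,u)$. Their difference is $O_P(N^{-1/2})$ uniformly on $[0,\sigma^2+1]$.

Let $P=a^\top\nu$ with $\|a\|=1$, and let $0\le\epsilon\le\sigma^2$. By (2) and the equivalence of norms on polynomials of bounded degree in $\eta$,

$$a^\top\mathcal M_N(\sigma^2-\epsilon)a=\operatorname{avg}\mathrm E_\eta P(x+\sqrt\epsilon\,\eta)^2\ge C^{-1}\operatorname{avg}\big(P^2+\epsilon\|\nabla P\|^2\big)\ge C^{-1}\min(\epsilon,1).$$

The last step uses Lemma 1.a and $\mathrm E\|\nabla p\|^2\ge\mathrm Ef_{\delta_0}(\varphi_0)^2>0$. On the other side of $\sigma^2$,

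$$c^\top\mathcal M_N(\sigma^2+\epsilon)c=-\epsilon\operatorname{avg}\|\nabla p\|^2+O(\epsilon^2).$$

It follows that $\tilde\alpha-\sigma^2=O_P(N^{-1/2})$. By the eigenvalue gap, also $\tilde\theta-\theta=O_P(N^{-1/2})$.

**Step 2. The correction.** Since $\mathsf H_\alpha=\mathsf H_{\sigma^2}\mathsf H_{\alpha-\sigma^2}$, the argument of A.2 applies in the variables $(\vartheta,\alpha-\sigma^2)$. We need only check that $J$ keeps full column rank when the column $\frac12\mathrm E\,\Delta(qp_0)$ is appended.

Let $(v,\beta)$ be in the kernel. As in A.5, for $j\le m$,

$$\mathrm E\big[(\mathcal R_j(\lambda)+\beta\mathcal T_j)(\varphi_0)\mid u_{-1},\dots,u_{-s}\big]=0,\qquad\mathcal T_j=\tfrac12\sum_iw_i\,\Delta(z^jp)\big|_{z=\ell_i}\in\mathcal S_{n+j-2}.$$

The terms of top degree give $\mathcal R_j(\lambda)=0$, so $v=0$. Invertibility of $\mathcal E_{n+j-2}$ then gives $\beta\mathcal T_j=0$.

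Finally, some $\mathcal T_j$ with $j\le m$ is generically nonzero. To see this, take $\ell_1=u_{-1}$ and all other $\ell_i=0$, and evaluate at $u_{-1}=1$. Then $z^jp=z^e(z-1)$ with $e=n+j-1$. Its second derivative is $2e$ at $z=1$, and it is nonnegative at $z=0$ unless $e=2$. Thus $\mathcal T_0\ne0$ if $n\ne3$. If $n=3$, then $m\ge1$ and $\mathcal T_1\ne0$. In either case $\beta=0$. ∎
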